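# POSTMORTEM LEARNING: BOUNDED TOTAL LOSS AGAINST ARBITRARY OPPONENTS IN UNKNOWN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents for two-player zero-sum games are often trained against outside opponents such as exploiters. Recent theory shows that black-box opponents can be admitted safely, but not how long they can keep winning or what is gained from them. We answer both questions when seats are assigned at random, replays are available, and the unknown rules lie in a class $\mathcal M$, with $d=\ln|\mathcal M|$. *Postmortem learning* plays a Nash strategy of its posterior-mean game and applies Bayes' rule only to the games it loses. Against any adaptive opponents, even ones who know the rules, its expected losses exceed its expected wins by at most $2d$, however long it plays. The bound needs no exploration and no structural assumption, and it is tight up to a constant. In tabular Markov games, a polynomial-time version replaces the $\sqrt T$ of earlier bounds by a gap-free $\log T$. An extension to long matches gives the exchange rate between exploiters and games: $K$ exploiters and $N$ games suffice for an $\varepsilon$-Nash strategy if $N\gtrsim d/\varepsilon$ and $K\ln(1+N\varepsilon^2/d)\gtrsim d$. Both conditions are necessary, the second up to a factor $\ln^2(e+K/d)$.

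## 1 INTRODUCTION

Strong game-playing agents often train against scripted bots, older agents, and exploiters built to beat them (Lanctot et al., 2017; Vinyals et al., 2019). The hope is that each defeat exposes a weakness that self-play would miss, and that the supply of weaknesses runs out.

CoDA-R (Anonymous, 2027) gives this practice a safety guarantee. It randomizes seats, so that a policy ties with itself, and it weights only the opponents that currently beat the latest policy. An energy inequality then yields convergence for any sequence of opponents. However, the analysis assumes exact or nearly exact updates, which presuppose that the learner can already see all its weaknesses, and the guarantee is the same with an empty pool. It therefore does not show what opponents contribute. The theory of learning from sampled games does not settle this either. Its worst-case loss bounds grow as $\sqrt T$, and its algorithms need structure that makes exploration tractable.

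We show that the two ingredients of CoDA-R, random seats and attention to defeats, have a much stronger consequence when applied to a model of the game. Because seats are random, a Nash strategy of any model predicts a losing probability of at most $\frac12$ against everyone. An opponent who wins more often is producing defeats that the model underpredicts. Fitting the model to defeats alone turns this surplus into weight on the true rules, and that weight cannot exceed one. Our contributions are the following.

- **Algorithm.** Postmortem learning uses no exploration bonus, opponent model, or estimate of win rates. It works with any online log-loss predictor and any equilibrium solver (§4, §5.2).
- **Theory.** The expected total lead of all opponents is at most $\ln|\mathcal M|$ (Theorem 5.1). To our knowledge, this is the first such bound for general games that is independent of the length of play. A second budget, for matches of $n$ games, determines how exploiters and games substitute for each other (Theorems 5.5 and 5.6).
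- **Lower bounds.** The first budget is tight up to a constant, and the exchange rate up to a squared logarithm. Without random seats or replays, or with a value class in place of a model class, the loss can be exponentially larger (§6).

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Unknown games against an adversary.** Regret of order $\sqrt T$ relative to the value is known for matrix games (O'Donoghue et al., 2021), Markov games of low Bellman–Eluder dimension (Jin et al., 2022), and weakly revealing partially observable games with replays (Liu et al., 2022). Polylogarithmic bounds are game-dependent, and concern $2\times2$ games or the pure maximin value (Maiti et al., 2023; Ito et al., 2026). These works fix the learner's seat, which is a harder problem than ours. Run in both seats, they give the earlier bounds for our setting.

**Symmetry.** The closest idea is the copycat strategy of Feldman et al. (2010), extended to Markov games by Ablin & Cohen (2025). It nearly ties in a symmetric game without seeing payoffs, with loss $O(A\sqrt T)$ for $A$ actions. Using both moves and results removes the growth in $T$ for finite classes.

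**Exploiters.** Double Oracle can need exponentially many best responses (Zhang & Sandholm, 2024). Assos et al. (2023) bound best-response calls through combinatorial dimensions of the game. The exploiter of Jin et al. (2022) is computed from the learner's own data, so it is subject to the exploration lower bounds for centralized learning (Foster et al., 2023).

**Borrowed ideas.** Charging an informed player's gain to the information it reveals goes back to Aumann & Maschler (1995). Updating only on mistakes and learning from counterexamples are classical (Littlestone, 1988; Angluin, 1988). Bowling & Veloso (2002) learn faster when losing, and Kumar & Becker (1982) bias a likelihood by value. We also use the location estimator of Huber (1964), the square-root posterior of Walker & Hjort (2001), and bounded likelihood comparisons in the spirit of Baraud et al. (2017).

### 2.2 Preliminaries

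Consider a finite sequential game with two seats. Each seat receives private observations and takes actions, and finally one seat wins. Draws and scores in $[0,1]$ are converted to results by a last coin flip. A fair coin assigns the seats. A pure strategy prescribes play in both seats, and $X$ is the set of mixed strategies.

A *replay* $\tau$ records the seat assignment, both seats' observations and actions, and the result. Hidden states are not recorded. Let $u(\tau)=1$ if the learner lost and $u(\tau)=0$ otherwise. A *model* $M$ specifies the rules, that is, the law of the next observations and of the result given the play so far. When the learner plays $x$ against $y$, the replay has law

$$P_M^{x,y}(\tau)=c_M(\tau)\,\pi_{x,y}(\tau).\tag{1}$$

Here $c_M$ collects the chance probabilities, and $\pi_{x,y}(\tau)$ is the probability that pure strategies drawn from $x$ and $y$ agree with the actions in $\tau$. The factor $\pi_{x,y}$ is bilinear and independent of $M$, so likelihood ratios can be computed without knowing $y$.

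The *lead* of $y$ over $x$ is

$$\mu_M(x,y):=P_M^{x,y}(u=1)-\tfrac12=x^\top S_My,$$

where $S_M$ is skew-symmetric because seats are random. By the minimax theorem, every skew-symmetric $S$ has a *Nash strategy* $x$, with $x^\top Sy\le0$ for all $y$. The true model is $M^\star$, abbreviated $\star$ in subscripts, and $\mathrm{Expl}(x):=\max_y\mu_\star(x,y)$.

In round $k$ the learner announces $x_k$. An adversary who knows $M^\star$, the past, and $x_k$ chooses $y_k\in X$, and the learner sees only the resulting replays. We write $\mu_k:=\mu_\star(x_k,y_k)$, and $\mathbb E_k$ conditions on everything up to and including $y_k$. The learner has a prior $w_1$ on a countable class $\mathcal M\ni M^\star$, and $d$ is an upper bound on $\ln(1/w_1(M^\star))$. A uniform prior allows $d=\ln|\mathcal M|$.

The squared Hellinger distance between two models is

$$h^2_{M,M'}(x,y):=\tfrac12\sum_\tau\pi_{x,y}(\tau)\big(\sqrt{c_M(\tau)}-\sqrt{c_{M'}(\tau)}\big)^2.\tag{2}$$

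It is bilinear in $(x,y)$. Its square root satisfies the triangle inequality and $|\mu_M-\mu_{M'}|\le\sqrt2\,h_{M,M'}$.

## 3 BAYES' RULE ON EVERY GAME

The obvious method plays a Nash strategy of the mean game $\sum_Mw_k(M)S_M$ and sets $w_{k+1}(M)\propto w_k(M)c_M(\tau_k)$ after every game. A standard prediction argument (Solomonoff, 1978) shows that it needs no exploration.

**Proposition 3.1** (Ordinary Bayes). *This method satisfies $\mathbb E\sum_{k\le T}\mu_k\le\sqrt{dT/2}$.*

### 3.1 Why Ordinary Bayes Keeps Losing

The factor $\pi_{x,y}$ cancels from the posterior, so the opponent's choices are never treated as evidence. An informed opponent can show a slightly better move in every game, and the learner will still wait for the results to confirm it.

**Proposition 3.2** (Two-model counterexample). *For every $T$ there are two models and an opponent for which ordinary Bayes has $\mathbb E\sum_{k\le T}\mu_k\ge\sqrt T/32$.*

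Appendix A.1 proves both statements. In the example, seat 1 picks a sign $a$ and wins with probability $\frac12+\Delta aM$, where $M=\pm1$. Identifying $M$ from results takes about $\Delta^{-2}$ games, each costing about $\Delta$.

## 4 POSTMORTEM LEARNING: BAYES' RULE ON DEFEATS ONLY

**Algorithm 1** One round of postmortem learning

1. Let $x_k$ be a Nash strategy of $\sum_Mw_k(M)S_M$.
2. Play one game and receive the replay $\tau_k$.
3. If the game was lost, set $w_{k+1}(M)\propto w_k(M)c_M(\tau_k)$. Otherwise set $w_{k+1}=w_k$.

### 4.1 Why Discarding Wins Helps

Return to the example, with the opponent playing the right sign and the learner the wrong one. In every defeat, either the right sign won or the wrong sign lost. So every update now favors the true model, however small $\Delta$ is. The selection bias makes the learner imitate a successful opponent without modeling it.

### 4.2 Matches of Many Games

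An exploiter is expensive to train but cheap to play against, so we also consider rounds of $n$ independent games against one frozen opponent. Such a match should expose leads of order $n^{-1/2}$. The mean game is too fragile for this, since a few outlying models can move it by much more. We use a robust center instead. From here on, matches use a finite class, and $\psi$ denotes clipping to $[-1,1]$.

**Algorithm 2** One match of $n$ games, with current weights $w$ and $\kappa=1/500$

1. For each pair of pure strategies, let $\tilde S_{ij}$ be the midpoint of the interval of solutions $t$ of $\sum_Mw(M)\psi(\sqrt n\,(S_{M,ij}-t))=0$.
2. Play a Nash strategy of $\tilde S$ for $n$ games, and receive $\tau_1,\dots,\tau_n$.
3. With $L_M:=\prod_l\sqrt{c_M(\tau_l)}$ and $r_{M,M'}:=(c_M-c_{M'})/(c_M+c_{M'})$, where $0/0:=0$, put
$$g_M:=\frac{L_M}{\sum_{M'}w(M')L_{M'}},\qquad Z_M:=(2u(\tau_1)-1)\sum_{M'}w(M')\,\psi\big(\sqrt n\,r_{M,M'}(\tau_1)\big).$$
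4. Set $w^+(M):=\frac12w(M)\,(g_M+1+\kappa Z_M)$.

Since $\psi$ is odd, $\tilde S$ is skew-symmetric and $\sum_Mw(M)Z_M=0$. Thus $w^+$ is a probability vector. The factor $g$ discounts models that the match can refute. The term $Z$ favors defeats over wins among the models that it cannot separate.

For a reference model $M_0$ and a pair $(x,y)$, define the near set and the disagreement

$$G:=\{M:nh^2_{M_0,M}(x,y)\le1\},\qquad\Gamma:=\sum_Mw(M)\min\{nh^2_{M_0,M}(x,y),1\}.\tag{3}$$

**Lemma 4.1** (The center follows the near models). *If $x$ is a Nash strategy of $\tilde S$ and $w(G)\ge9/10$, then*

$$\sqrt n\,\mu_{M_0}(x,y)\le\sum_{M\in G}w(M)\sqrt n\,(\mu_{M_0}-\mu_M)(x,y)+200\,\Gamma.$$

The proof (Appendix A.3) works entry by entry and then uses the bilinearity of (2). This is why one center serves every opponent, although $G$ depends on the opponent.

## 5 THEORETICAL ANALYSIS

### 5.1 One Budget for All Opponents

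**Theorem 5.1** (Bounded total lead). *Against any adversary, Algorithm 1 satisfies*

$$\mathbb E_k\frac1{w_{k+1}(M^\star)}\le\frac{1-\mu_k}{w_k(M^\star)}.\tag{4}$$

*Hence $\mathbb E\sum_{k\le T}\mu_k\le d$ for every $T$. With probability at least $1-\delta$, $\sum_{k\le T}\mu_k\le d+\ln(1/\delta)$ for all $T$ simultaneously.*

Appendix A.2 contains the short proof. The energy is the reciprocal weight of the truth, and each opponent's lead is deducted from it multiplicatively. Expected losses minus expected wins equal twice the expected total lead. For example, with a description-length prior, a learner in a game whose rules take $\ell$ bits is never more than $2\ell\ln2$ games behind in expectation.

**Corollary 5.2** (Last-iterate convergence). *If $\mu_k\ge\gamma\,\mathrm{Expl}(x_k)$ for all $k$, with $\gamma>0$, then $\mathbb E\sum_{k\ge1}\mathrm{Expl}(x_k)\le d/\gamma$. In particular, $\mathrm{Expl}(x_k)\to0$ almost surely.*

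The hypothesis holds, for instance, if a best response gets a share $\gamma$ of play and the rest goes to self-play or to opponents that beat $x_k$.

### 5.2 Arbitrary World Models and Solver Errors

**Theorem 5.3** (Reduction to prediction). *Let $\hat M_k$ be any model chosen from the past, not necessarily in $\mathcal M$, and let $\max_y\mu_{\hat M_k}(x_k,y)\le\delta_k$. With one game per round,*

$$\mathbb E\sum_{k\le T}\mu_k\le\mathbb E\sum_{k\le T}\Big[u(\tau_k)\ln\frac{c_\star(\tau_k)}{c_{\hat M_k}(\tau_k)}+\delta_k\Big].$$

So the total lead is at most the predictor's log-loss regret on the lost games, plus the solver errors. Regret bounds for individual sequences apply even though defeats are a biased sample.

**Corollary 5.4** (Tabular Markov games). *Consider a Markov game with a fixed initial state, horizon $H$, $J$ states per step, and $A$ and $B$ actions, whose final state determines the winner. Estimate the transitions by add-one counts over lost games, and solve the estimate by backward induction. This takes polynomial time per game, and against any adversary*

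$$\mathbb E\sum_{k\le T}\mu_k\le HJ^2AB\,\ln\Big(1+\frac T{JAB}\Big).$$

Both are proved in Appendix A.2. No gap or uniqueness assumption is needed.

### 5.3 The Exchange Rate between Exploiters and Games

**Theorem 5.5** (Budget for matches). *Against any adversary and for all $n,K\ge1$, Algorithm 2 satisfies*

$$\mathbb E\sum_{k\le K}\min\{\sqrt n\,\mu_k,\,1\}\le1000\,d.$$

The proof (Appendix A.4) shows that $Z$ collects the lead up to an error of order $\Gamma$, and that $g$ pays for this error.

An *$\varepsilon$-exploiter*, called on $x$, returns a frozen black-box opponent. Its lead must always be at least $-\varepsilon/40$, and at least $\varepsilon/2$ if $\mathrm{Expl}(x)>\varepsilon$. Best responses qualify, and so do much weaker opponents. A method may play games among strategies of its own choice and the opponents returned so far. The exploiter's internal cost is counted only through the number of calls.

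We say that $(K,N)$ *suffices* if every class with $\ln|\mathcal M|\le d$ has a method with the following property. For every true model and every $\varepsilon$-exploiter, it uses at most $K$ calls and $N$ games, and outputs $x$ with $\mathrm{Expl}(x)\le\varepsilon$ with probability at least $3/4$.

**Theorem 5.6** (Exchange rate). *There is an absolute constant $C$ such that, for $d\ge1$ and $0<\varepsilon\le1$, the pair $(K,N)$ suffices whenever*

$$N\ge\frac{Cd}\varepsilon\qquad\text{and}\qquad K\ln\Big(1+\frac{N\varepsilon^2}d\Big)\ge Cd.$$

Appendix A.5 gives the proof. There are two regimes. Between $d/\varepsilon$ and $d/\varepsilon^2$ games, the condition reads $KN\gtrsim d^2/\varepsilon^2$, so doubling the games halves the exploiters. Beyond $d/\varepsilon^2$ games, further play helps only logarithmically.

## 6 LOWER BOUNDS

### 6.1 Tightness

**Theorem 6.1** (The exchange rate is necessary). *There is an absolute constant $c>0$ such that the following hold for $\varepsilon\le1/40$, even if the exploiter returns exact best responses.*

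*(i) If $d\ge\ln(1/\varepsilon)$, $K\ge1$, and $(K,N)$ suffices, then*

$$N\ge\frac{cd}\varepsilon\qquad\text{and}\qquad K\ln\Big(1+\frac{N\varepsilon^2}d\Big)\ge\frac{cd}{\ln^2(e+K/d)}.$$

*(ii) For every $m\ge8$, some class of $m$ models requires $N\ge cm/\varepsilon^2$ when $K=0$. The same holds for every $K$ if replays omit the exploiter's moves.*

By (i), proved in Appendix A.6, Theorem 5.6 is tight up to constants when $K=O(d)$. By (ii), exploiters can reduce the number of games exponentially, but in the worst case their results alone do not.

**Proposition 6.2** (The budget is tight). *For every $D\ge1$, there are classes on which every learner suffers the following in the worst case.*

*(i) With $2^D$ models, $\sup_T\mathbb E\sum_{k\le T}\mu_k\ge D/4>0.36\ln|\mathcal M|$.*

*(ii) When chance picks one of $D$ unknown $2\times2$ games, $\mathbb E\sum_{k\le T}\mu_k\ge\frac D{640}\ln(1+T/D)$.*

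In (ii), Theorem 5.3 with add-one counts gives the matching bound $4D\ln(1+T/(4D))$.

### 6.2 Removing the Assumptions

**Proposition 6.3.** *For even $m$, each of the following can force any learner to fall $\Omega(m)$ games short of the value, in expectation, within $m/2$ games.*

*(a) There are $m$ models, but the learner's seat is fixed.*

*(b) There are $m$ models, but the learner sees only its own observations, actions, and results.*

*(c) Instead of $m$ models, the learner is given $m$ action-value functions that include the optimal one and are closed under Bellman backups.*

Appendix A.7 proves both propositions.

## 7 CONCLUSION

With random seats and replays, no sequence of opponents can build an expected lead larger than the information needed to specify the rules. Learning from defeats attains this limit, and its extension to matches measures what an exploiter is worth in games. The results are statistical. Outside the tabular case, computing posteriors and equilibria may be expensive, and we have run no experiments. Open problems include the squared logarithm in Theorem 6.1, the optimal polynomial factor in Corollary 5.4, and an efficient version of Algorithm 2.

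## A PROOFS

We repeatedly use one consequence of Jensen's inequality and $w(M^\star)\le1$. Over any bounded number of rounds,

$$\mathbb E_k\frac{w_k(M^\star)}{w_{k+1}(M^\star)}\le e^{-s_k}\ \text{ for all }k\quad\Longrightarrow\quad\mathbb E\sum_ks_k\le d.\tag{5}$$

### A.1 Propositions 3.1 and 3.2

**Upper bound.** Let $\bar P_k:=\sum_Mw_k(M)P_M^{x_k,y_k}$. The choice of $x_k$ gives $\bar P_k(u=1)\le\frac12$. By Pinsker's inequality,

$$2(\mu_k^+)^2\le\mathrm{KL}(P_\star^{x_k,y_k}\,\|\,\bar P_k)=\mathbb E_k\ln\frac{w_{k+1}(M^\star)}{w_k(M^\star)}.$$

Sum over $k$ and apply Cauchy–Schwarz.

**Counterexample.** Use the game of §3.1 with $\Delta=1/(8\sqrt T)$, and let the opponent play $a=M$. Then $\mu_k=\Delta\Pr_{x_k}(a\ne M)$. Let $z=a$ if seat 1 wins and $z=-a$ otherwise. Whatever is played, the variables $z_k$ are independent, each equals $M$ with probability $\frac12+\Delta$, and they determine the posterior. Their two joint laws have KL divergence at most $16T\Delta^2=\frac14$, hence total variation at most $\frac12$. Averaged over $M$, each round therefore has error probability at least $\frac14$. The total lead is at least $T\Delta/4$. ∎

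### A.2 Theorems 5.1 and 5.3 and Their Corollaries

**Theorem 5.1.** Let $\bar c:=\sum_Mw_k(M)c_M$. The ratio $w_k(M^\star)/w_{k+1}(M^\star)$ equals $1$ after a win and $\bar c(\tau_k)/c_\star(\tau_k)$ after a defeat. By (1),

$$\mathbb E_k\frac{w_k(M^\star)}{w_{k+1}(M^\star)}\le\Big(\frac12-\mu_k\Big)+\sum_{\tau:\,u(\tau)=1}\bar c(\tau)\,\pi_{x_k,y_k}(\tau).$$

The last sum is the probability that $x_k$ loses to $y_k$ in the mean game, so it is at most $\frac12$. This proves (4), and (5) gives the bound in expectation.

Since $(1-\mu)e^\mu\le1$, the process $\exp(\sum_{j<k}\mu_j)/w_k(M^\star)$ is a nonnegative supermartingale. It starts at most at $e^d$ and dominates $\exp(\sum_{j<k}\mu_j)$. The maximal inequality gives the last claim. Corollary 5.2 follows by monotone convergence. ∎

**Theorem 5.3.** Using $\ln z\ge1-1/z$ and (1),

$$\mathbb E_k\Big[u\ln\frac{c_\star}{c_{\hat M_k}}\Big]\ge P_\star^{x_k,y_k}(u=1)-P_{\hat M_k}^{x_k,y_k}(u=1)\ge\mu_k-\delta_k.\qquad∎$$

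**Corollary 5.4.** A game visits each tuple (step, state, action pair) at most once, so the regret splits over tuples. Suppose the lost games visit a tuple $t$ times, with successor counts $t_1,\dots,t_J$ and true successor law $p$. The add-one predictions multiply to

$$\binom{t+J-1}{J-1}^{-1}\binom t{t_1,\dots,t_J}^{-1}\ge(t+1)^{-(J-1)}\prod_jp_j^{t_j}.$$

The tuple thus contributes at most $(J-1)\ln(t+1)$. There are $HJAB$ tuples and at most $HT$ visits. Concavity of the logarithm and Theorem 5.3 finish the proof. ∎

### A.3 Lemma 4.1

Let $\delta:=1-w(G)\le\frac1{10}$. Fix pure strategies $i,j$ and set

$$a:=\sqrt n\,(S_{M_0}-\tilde S)_{ij},\qquad b_M:=\sqrt n\,(S_{M_0}-S_M)_{ij},$$

$$B:=\sum_{M\in G}w(M)b_M,\qquad V:=\sum_{M\in G}w(M)b_M^2.$$

By construction, $\sum_Mw(M)\psi(a-b_M)=0$. We claim that

$$a\le B+100V+2\delta.\tag{6}$$

**Case $|a|\le\frac12$.** For every $b$, we have $\psi(a-b)\ge a-b-(|b|-\frac12)^+\ge a-b-b^2/2$. Using this on $G$ and $\psi\ge-1$ elsewhere gives $0\ge(1-\delta)a-B-V/2-\delta$, which implies (6).

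**Case $|a|>\frac12$.** Let $p$ be the weight of the models with $|b_M|>|a|/2$. Every other model has $\mathrm{sign}(a)\psi(a-b_M)\ge\frac14$. Thus $(1-p)/4\le p$, so $p\ge\frac15$. At least $\frac1{10}$ of this weight lies in $G$, so $V\ge a^2/40\ge1/160$. Hence $|a|\le2a^2\le80V$ and $|B|\le\sqrt V\le13V$, which again implies (6).

Now average (6) over $i\sim x$ and $j\sim y$, with $G$ fixed. The mean of $a$ is at least $\sqrt n\,\mu_{M_0}(x,y)$, because $x^\top\tilde Sy\le0$. The mean of $B$ is the sum in the lemma. Finally, $b_M^2\le2nh^2_{M_0,M}(i,j)$, and the right side has mean $2nh^2_{M_0,M}(x,y)$ by bilinearity. So the mean of $100V+2\delta$ is at most $200\Gamma$. ∎

### A.4 Theorem 5.5

Fix a round and take $M_0=M^\star$ in (3). Write $h_M:=h_{\star,M}(x_k,y_k)$ and $\phi:=\min\{\sqrt n\,\mu_k,1\}$.

**The likelihood factor.** The games are independent, and $(1-z)^n\le1-\frac12\min\{nz,1\}$ on $[0,1]$. Therefore

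$$\mathbb E_k\frac1{g_\star}=\sum_Mw(M)(1-h_M^2)^n\le1-\frac\Gamma2.\tag{7}$$

**The tilt.** Fix $M$, and let $Q:=(P_\star+P_M)/2$, $r:=r_{\star,M}$, and $v:=2u-1$. Then

$$P_\star=(1+r)Q,\qquad\mathbb E_Q[vr]=\mu_\star-\mu_M,\qquad\mathbb E_Q[r^2]\le2h_M^2,$$

where the last bound uses $(\sqrt{c_\star}+\sqrt{c_M})^2\le2(c_\star+c_M)$. Since $|z-\psi(z)|\le z^2/4$ and $|\psi(z)|\le|z|$,

$$\mathbb E_k[v\,\psi(\sqrt n\,r)]\ge\sqrt n\,(\mu_\star-\mu_M)-\Big(\frac n4+\sqrt n\Big)\mathbb E_Q[r^2]\ge\sqrt n\,(\mu_\star-\mu_M)-\tfrac52nh_M^2.$$

Use this for $M\in G$, and the lower bound $-1$ for the other models. If $w(G)\ge\frac9{10}$, Lemma 4.1 then gives

$$\mathbb E_kZ_\star\ge\phi-203\,\Gamma.\tag{8}$$

If $w(G)<\frac9{10}$, then $\Gamma>\frac1{10}$, and (8) follows from $Z_\star\ge-1$ and $\phi\le1$. Moreover, Jensen's inequality and $P_\star\le2Q$ give

$$\mathbb E_kZ_\star^2\le\sum_Mw(M)\min\{4nh_M^2,1\}\le4\Gamma.$$

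Since $1/(1+s)\le1-s+2s^2$ for $|s|\le\frac12$,

$$\mathbb E_k\frac1{1+\kappa Z_\star}\le1-\kappa\phi+(203\kappa+8\kappa^2)\Gamma\le1-\kappa\phi+\frac\Gamma2.\tag{9}$$

**Combination.** By convexity of $s\mapsto1/s$, the quantity $\mathbb E_k[w(M^\star)/w^+(M^\star)]$ is at most the average of (7) and (9). That average is $1-\phi/1000$. Apply (5). ∎

### A.5 Theorem 5.6

Use the uniform prior and let $\rho:=N\varepsilon^2/d$. Call $x$ *bad* if $\mathrm{Expl}(x)>\varepsilon$.

**Few games: $\rho\le10^8$.** Let $K':=\min\{K,N\}$ and $n:=\lfloor\min\{N/K',\varepsilon^{-2}\}\rfloor\ge1$. Run Algorithm 2 for $K'$ rounds, with a new call in each, and output a uniformly random iterate. Let $p$ be the probability that it is bad. Since $\sqrt n\,\varepsilon\le1$, Theorem 5.5 gives

$$K'\sqrt n\,\varepsilon\Big(\frac p2-\frac1{40}\Big)\le1000\,d.$$

Thus $p\le\frac14$ provided that $K'\sqrt n\,\varepsilon\ge10^4d$. If $K'=N$, this follows from $N\ge Cd/\varepsilon$. If $K'=K$, then $K\rho\ge Cd$ and $K\ge Cd/19$. In that case $K^2n\varepsilon^2\ge\frac12\min\{K\rho d,K^2\}\ge10^8d^2$ for large $C$.

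**Many games: $\rho>10^8$.** Let

$$m:=\rho/3000,\qquad n:=\lceil100/\varepsilon^2\rceil,\qquad K':=\lceil8d/\ln(m/2)\rceil.$$

Then $m\ge400$ and $m/2\ge\sqrt{1+\rho}$, so $K'\le K$ when $C\ge16$. In each round, compute $x$ as in Algorithm 2, and write $\Gamma(M_0,y)$ for the disagreement (3). There are two kinds of round.

- If some $y\in X$ has $\Gamma(M_0,y)>1/m$ for all $M_0\in\mathcal M$, play $n$ games of $x$ against that $y$. This is self-play and needs no call.
- Otherwise, call the exploiter on $x$ and play $n\lceil\ln m\rceil$ games against the opponent $y$ it returns.

In both cases update by $w^+(M)=w(M)g_M$, using all games of the round. By (7), the expected ratio $w(M^\star)/w^+(M^\star)$ is at most $1$ in every round, and at most $1-1/(2m)$ in a self-play round.

Consider a call on a bad $x$. Some $M_0$ has $\Gamma(M_0,y)\le1/m$, so its near set has weight at least $1-1/m$. Lemma 4.1 gives $\sqrt n\,\mu_{M_0}(x,y)\le\sqrt2+200/m\le2$, whereas $\sqrt n\,\mu_\star(x,y)\ge5$. Hence $\sqrt n\,h_{\star,M_0}\ge3/\sqrt2>2$. By the triangle inequality, $nh^2_{\star,M}\ge1$ for every $M\in G$. The identity in (7), with $n\lceil\ln m\rceil$ games, now bounds the expected ratio by $2/m$.

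Stop after $K'$ calls and output a uniformly random one of the queried policies. Give up earlier if the number $R$ of self-play rounds reaches $\lceil16md\rceil$. If $F$ is the number of calls on bad policies, (5) gives

$$\frac{\mathbb ER}{2m}+\ln(m/2)\,\mathbb EF\le d.$$

So giving up and returning a bad policy each have probability at most $\frac18$. The number of games is at most $26\,mdn\le3000\,md/\varepsilon^2=N$. ∎

### A.6 Theorem 6.1

**The quiz game.** Models are strings $f\in\{0,1\}^D$. With probability $p$, chance shows seat 1 a uniform index $i$, and seat 1 wins exactly when it names $f_i$. Otherwise a fair coin decides. Answering correctly is a best response to everything. Thus $\mathrm{Expl}(x)=p\bar e/2$, where $\bar e$ is the mean error probability of $x$ over the indices.

Take $p=16\varepsilon$, $D=\lfloor d/\ln2\rfloor$, and a uniform $f$. If $N\le D/(8p)$, then with probability at least $\frac34$ at least half the indices are never shown. Given the method's view, their bits are uniform. By symmetry, $\bar e\ge\frac14$ then has conditional probability at least $\frac12$. So $\mathrm{Expl}(x)\ge2\varepsilon$ with probability at least $\frac38$. This proves $N\ge cd/\varepsilon$.

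**The audit game.** Models are strings $f\in[m]^D$ with $m\ge8$. Call the cell $(i,j)$ *true* if $f_i=j$. Seat 1 claims a string $a\in[m]^D$. Simultaneously, seat 2 audits a cell $(i,j)$, and it wins with probability

$$\tfrac12+\sigma\Delta\big(\mathbf 1[f_i=j]-\mathbf 1[a_i=j]\big),\qquad\Delta\le\tfrac18.$$

Consider two settings:

- (a) $\sigma=1$, $\Delta=5\varepsilon$, and $K\le D/16$;
- (b) $\sigma=-1$, $\Delta=4m\varepsilon$, and $K\le Dm/128$.

We claim that in either setting a successful method needs

$$N\ge\frac{Dm}{640\,\Delta^2}.\tag{10}$$

*Success identifies $f$.* Let $p_{ij}$ be the probability that $x$ claims $a_i=j$. An opponent ties in seat 1 by claiming $f$. So $\mathrm{Expl}(x)\le\varepsilon$ implies $\sigma\Delta(\mathbf 1[f_i=j]-p_{ij})\le2\varepsilon$ for every cell. In both settings this gives $p_{if_i}>\frac12$ for all $i$. Take the most likely claim in each row as the method's guess.

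*Calls are exact queries.* A best claim against $x$ can be chosen independently of $f$. In (a), a best audit is found by querying cells in increasing order of $p_{ij}$ until one is true. In (b), query in decreasing order until one is false. Charge the call to the row of its last query. We may reveal all these answers to the method. Every game is then a noisy query of its audited cell. The two possible laws of its result have means in $[\frac38,\frac58]$ that differ by $\Delta$, so their KL divergence is at most $5\Delta^2$.

*Some row is neglected.* Draw $f$ uniformly. Some row $i$ receives, in expectation, at most $2N/D$ games and at most $2K/D$ charges. By Markov's inequality, with probability at least $\frac12$ all of the following hold:

- the guess for row $i$ is correct;
- the row receives at most $16N/D$ games;
- it receives no charge in (a), and at most $m/8$ charges in (b).

Abort the run just before it exceeds this number of games in row $i$. In (b), also abort once it has more than $m/8$ charges there.

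*Change of measure.* We follow Auer et al. (2002). In (a), let $F_j$ be the event that the run guesses $j$ without an exact query of $(i,j)$. In (b), let $F_j$ be the event that it guesses $j$ or makes an exact query of $(i,j)$. Let $P_j$ be the law given $f_i=j$. Then $\frac1m\sum_jP_j(F_j)\ge\frac12$.

Let $P_0$ be the law of the same query process when row $i$ has no true cell. Under $P_0$, at most $m/8+1\le m/4$ of the events $F_j$ occur. Each $F_j$ is decided before any exact query of $(i,j)$ is answered. Until then, $P_j$ and $P_0$ differ only in the results of games at that cell. If $N_{ij}$ counts those games, the chain rule and Pinsker's inequality give

$$\frac12\le\frac14+\frac1m\sum_j\sqrt{\tfrac52\Delta^2\,\mathbb E_0N_{ij}}\le\frac14+\sqrt{\frac{40\Delta^2N}{Dm}}.$$

This proves (10).

**Part (i).** Let $\rho=N\varepsilon^2/d$. The constants $c_1,c_2$ below are absolute and positive.

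If $K\le d/48$, use (a) with $D=16K$, $s=d/D\ge3$, and $m=\lfloor e^s\rfloor$. Then (10) gives $\rho\ge c_1e^s/s\ge c_1e^{s/2}$, with $c_1\le1$. By concavity, $\ln(1+\rho)\ge c_1s/2=c_1d/(32K)$, as required.

If $K>d/48$, let $\Lambda=\ln(e+K/d)$ and $m=\lceil C_1K\Lambda/d\rceil$. For a large absolute $C_1$, we have $m\ge8$, $m/\ln m\ge256K/d$, and $\ln m=O(\Lambda)$.

- If $m\le1/(32\varepsilon)$, then $\ln m\le d$. Setting (b) applies with $D=\lfloor d/\ln m\rfloor\ge d/(2\ln m)$, and gives $\rho=\Omega(1/(m\ln m))$.
- If $m>1/(32\varepsilon)$, the quiz bound gives $\rho=\Omega(\varepsilon)=\Omega(1/m)$.

Either way, $\rho\ge c_2d/(K\Lambda^2)$. Since $d/K<48$, it follows that $\ln(1+\rho)=\Omega(d/(K\Lambda^2))$.

**Part (ii).** For $K=0$, use (a) with $D=1$. Now keep this game, allow any $K$, and hide the exploiter's moves. Its claims do not depend on $f$, and it always audits $f$. When it audits a claim $a$, it wins with probability $\frac12+\Delta(1-\mathbf 1[a=f])$, which is a noisy query of the cell $a$. No exact query is revealed, so the same change of measure gives (10). ∎

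### A.7 Propositions 6.2 and 6.3

**Proposition 6.2(i).** Use the quiz game with $p=1$, a uniform $f$, and an opponent who answers correctly. The learner loses with probability $\frac34$ when an index first appears, and with probability at least $\frac12$ otherwise. All $D$ indices eventually appear. ∎

**Proposition 6.2(ii).** Chance shows both seats a uniform $i\in[D]$. Seats 1 and 2 simultaneously choose signs $a$ and $b$, and seat 2 wins with probability $\frac12+b(\theta_i-a)/8$. Draw the $\theta_i$ independently from the density $\cos^2(\pi\theta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

Let $\hat a_i$ and $\hat b_i$ be the learner's mean actions in round $k$. In seat 1 the opponent plays $a=\mathrm{sign}(\hat b_i)$, with $\mathrm{sign}(0)=1$, and at least ties. In seat 2 it plays $b$ with mean $(\theta_i-\hat a_i)/4$. Therefore

$$\mu_k\ge\frac1{64D}\sum_i(\theta_i-\hat a_i)^2.$$

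In a game with index $i$, the opponent's move and the result each carry Fisher information at most $\frac1{12}$ about $\theta_i$. Other games carry none. By the van Trees inequality (Gill & Levit, 1995), the mean squared error is at least the reciprocal of the prior information plus the expected sample information. Hence

$$\mathbb E(\theta_i-\hat a_i)^2\ge\frac1{\pi^2+(k-1)/(6D)}\ge\frac D{10(D+k-1)}.$$

Sum over $k\le T$. ∎

**Proposition 6.3.** In the *lock game*, seat 1 names a key in $[m]$ and wins exactly when it equals a uniform secret $f$. Suppose the learner's own attempts are its only information about $f$. Then the key it plans for game $k$ is correct with probability at most $k/m$, which is at most $\frac12$ for $k\le m/2$.

For (a), fix the learner in seat 1, where the value is a sure win. For (b), let the opponent always name $f$ unseen. Its expected lead is then at least $\frac14$ per game.

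For (c), chance first shows one of $2m$ contexts uniformly, and seat 1 picks one of two doors. An independent hidden bit for each context decides which door wins at once. The other door leads to the lock. The optimal action values are $1$ for both doors and $\mathbf 1[j=f]$ for key $j$. These $m$ candidate functions are closed under Bellman backups, because each assigns value $1$ to the lock state.

The opponent always takes the winning door, so it never reveals $f$. In each of the first $m/2$ games, the context is new with probability at least $\frac34$. A learner in seat 1 then reaches the lock with probability $\frac12$, independently of whether its planned key is correct. The expected lead is therefore at least $\frac12\cdot\frac34\cdot\frac12\cdot\frac12=\frac3{32}$ per game. ∎
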